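# A short proof of consistency for optimal kernel choice in two-sample tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The power of a two-sample test based on the maximum mean discrepancy (MMD) depends on its kernel. Gretton et al. (2012) choose a non-negative combination of base kernels by maximizing a regularized ratio of the linear time MMD estimate to its standard deviation. Their main theorem states that, with $m$ training pairs, the maximal ratio converges at rate $m^{-1/3}$ and the chosen kernel converges to the optimal one. A short proof of both statements is given, using only Chebyshev's inequality, one Taylor expansion, and compactness. The proof also covers problems with several optimal kernels, which the hypotheses permit but the original argument does not handle. It further shows that the rate $m^{-1/3}$ is exact, and is due entirely to the regularizer.

## 1 Introduction

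A two-sample test decides, from independent observations, whether two distributions $p$ and $q$ differ. The MMD test [4] does this by comparing their embeddings in a reproducing kernel Hilbert space. For the linear time version of the test, the asymptotic power increases with the ratio of the squared MMD to the standard deviation of its estimate. Gretton et al. [5] proposed to maximize a regularized estimate of this ratio on training data, and their Theorem 1 states that the procedure is consistent.

The proof in [5] splits the error in the ratio into three terms, and uses the regularizer to bound the random denominators from below. It then requires two uniform convergence results, proved in a supplement by McDiarmid's inequality [9] and results on Rademacher complexity [2]. Convergence of the kernel is deduced from an argmax theorem [10] and a claim that the optimal kernel is unique. The closest later result we know of is due to Liu et al. [8, Theorem 6], and is applied to convex combinations of kernels in [7]. It treats the quadratic time statistic and more general kernel families by an $\epsilon$-net argument, obtains the same rate up to a logarithmic factor, and assumes uniqueness for the convergence of the kernel.

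We give a proof that needs no empirical process theory. The criterion depends on the data only through one vector and one matrix of sample averages. This fact is used for computation in [5] and for selective inference in [6]; here it makes uniformity over kernels automatic. A Taylor expansion, as in the delta method, then writes the empirical criterion as the population criterion, minus a deterministic penalty, plus a smaller random error. Both conclusions are read off from this expansion. For the second, we use a classical idea from Tikhonov regularization: a vanishing penalty that dominates the noise selects the optimizer of least penalty [1, 3]. No result from these works is needed in the proof.

Section 2 defines the kernel family and the estimates. Section 3 states and proves the theorem. Section 4 checks that our rule for breaking ties between optimal kernels leaves exactly one, and Section 5 shows that such ties do occur.

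## 2 The MMD and its linear time estimate

We recall the setting of [5], keeping its notation.

### 2.1 A family of kernels

Fix measurable positive definite kernels $k_1,\dots,k_d$ on a space $\mathcal X$ and a constant $D>0$. Define

$$\mathcal K:=\Big\{k=\sum_{u=1}^d\beta_uk_u:\beta\in\Delta\Big\},\qquad \Delta:=\{\beta\in\mathbb R^d:\beta\succeq0,\ \|\beta\|_1=D\}.$$

Throughout, $k$ is the kernel with weights $\beta$, and convergence of kernels means convergence of weights. For bounded kernels this implies uniform convergence on $\mathcal X\times\mathcal X$.

Let $v=[x,x',y,y']$, where $x,x'\sim p$ and $y,y'\sim q$ are independent. Let $h(v)\in\mathbb R^d$ have entries

$$h_u(v):=k_u(x,x')+k_u(y,y')-k_u(x,y')-k_u(x',y),$$

and put $\eta:=\mathbf Eh(v)$ and $Q:=\operatorname{cov}(h(v))$. The squared MMD for the kernel $k$, and the associated variance, are

$$\eta_k=\beta^\top\eta\ge0,\qquad\sigma_k^2=\beta^\top Q\beta.$$

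### 2.2 Empirical estimates

Given independent i.i.d. samples $x_1,\dots,x_m$ from $p$ and $y_1,\dots,y_m$ from $q$, the blocks $v_i:=[x_{2i-1},x_{2i},y_{2i-1},y_{2i}]$ are independent copies of $v$. With $g_i:=h(v_{2i-1})-h(v_{2i})$, the linear time estimates are

$$\hat\eta:=\frac1{\lfloor m/2\rfloor}\sum_{i=1}^{\lfloor m/2\rfloor}h(v_i),\qquad\hat Q:=\frac1{\lfloor m/4\rfloor}\sum_{i=1}^{\lfloor m/4\rfloor}\tfrac12\,g_ig_i^\top.$$

These are unbiased for $\eta$ and $Q$.¹ For a regularization parameter $\lambda_m>0$, we write

$$\hat\eta_k:=\beta^\top\hat\eta,\qquad\hat\sigma_k^2:=\beta^\top\hat Q\beta,\qquad\hat\sigma_{k,\lambda}^2:=\hat\sigma_k^2+\lambda_m\|\beta\|_2^2.$$

## 3 Consistency of the kernel choice

The population criterion, its estimate, and the penalty that will appear in the expansion are

$$J(\beta):=\frac{\eta_k}{\sigma_k},\qquad\hat J(\beta):=\frac{\hat\eta_k}{\hat\sigma_{k,\lambda}},\qquad R(\beta):=\frac{\eta_k\|\beta\|_2^2}{2\sigma_k^3}.$$

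Rescaling $\beta$ changes none of these, so we take $D=1$. When $\sigma_k$ is bounded away from zero, all three are continuous on the compact set $\Delta$.

Let $\hat\beta^*$ be any measurable maximizer of $\hat J$, let $\beta^*$ be the maximizer of $J$, and let $\hat k_*$ and $k_*$ be the corresponding kernels. If $J$ has several maximizers, we take $\beta^*$ to be the one with least $R$. Section 4 shows that there is exactly one such point whenever $\eta\ne0$.

As in [5], convergence of the kernel concerns the alternative hypothesis. There it is taken to give $\eta_u>0$ for every $u$ [5, Section 4], whereas we need only $\eta\neq0$. If $\eta=0$, then $J\equiv0$ and every kernel, including $\hat k_*$, is already optimal.

**Theorem 1** ([5, Theorem 1])**.** *Suppose that $|k|\le K$ and $\sigma_k\ge s>0$ for all $k\in\mathcal K$, and let $\lambda_m=\Theta(m^{-1/3})$. Then*

$$\Big|\sup_{k\in\mathcal K}\hat\eta_k\hat\sigma_{k,\lambda}^{-1}-\sup_{k\in\mathcal K}\eta_k\sigma_k^{-1}\Big|=O_P(m^{-1/3}),$$

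*and under the alternative $\eta\ne0$, we have $\hat k_*\xrightarrow{P}k_*$.*

*Proof.* Let $\delta$ be the largest absolute value of an entry of $\hat\eta-\eta$ or $\hat Q-Q$. Each of these $d+d^2$ entries is an average of at least $\lfloor m/4\rfloor$ bounded, centred, i.i.d. variables, so $\delta=O_P(m^{-1/2})$ by Chebyshev's inequality. The weights $\beta_u$ are non-negative and sum to one, and so do the products $\beta_u\beta_{u'}$. Hence, for every $\beta\in\Delta$,

$$|\hat\eta_k-\eta_k|\le\delta,\qquad|\hat\sigma_k^2-\sigma_k^2|\le\delta.\tag{1}$$

The function $(a,t)\mapsto a/\sqrt t$ has bounded first and second derivatives on the convex set $[-4K,4K]\times[s^2/2,\infty)$. On the event $\delta\le s^2/2$, whose probability tends to one, the mean value theorem and then Taylor's theorem therefore give

$$\hat J(\beta)=\frac{\eta_k}{\sqrt{\sigma_k^2+\lambda_m\|\beta\|_2^2}}+O(\delta)=J(\beta)-\lambda_mR(\beta)+O(\delta+\lambda_m^2),\tag{2}$$

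with constants depending only on $K$ and $s$. Thus $\varepsilon_m:=\sup_\Delta|\hat J-J+\lambda_mR|=O_P(m^{-1/2})$, and

$$\big|\sup_\Delta\hat J-\sup_\Delta J\big|\le\lambda_m\sup_\Delta R+\varepsilon_m=O_P(m^{-1/3}).$$

**Convergence of the kernel:** Since $\hat J(\hat\beta^*)\ge\hat J(\beta^*)$,

$$0\le J(\beta^*)-J(\hat\beta^*)\le\lambda_m\big(R(\beta^*)-R(\hat\beta^*)\big)+2\varepsilon_m.$$

It follows that $J(\hat\beta^*)\xrightarrow{P}J(\beta^*)$, and that $R(\hat\beta^*)-R(\beta^*)\le2\varepsilon_m/\lambda_m\xrightarrow{P}0$. So $G(\hat\beta^*)\xrightarrow{P}0$, where

$$G(\beta):=\max\{J(\beta^*)-J(\beta),\ R(\beta)-R(\beta^*)\}.$$

The function $G$ is continuous and, by the choice of $\beta^*$, positive at every $\beta\ne\beta^*$. For each $r>0$ it thus has a positive lower bound on the compact set $\{\beta\in\Delta:\|\beta-\beta^*\|_2\ge r\}$. Hence $P(\|\hat\beta^*-\beta^*\|_2\ge r)\to0$. $\qquad\square$

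We remark that the rate in Theorem 1 is exact when $\eta\ne0$. Indeed,

$$\lambda_mR(\hat\beta^*)-\varepsilon_m\le\sup_\Delta J-\sup_\Delta\hat J\le\lambda_mR(\beta^*)+\varepsilon_m,$$

so the difference divided by $\lambda_m$ converges in probability to $R(\beta^*)>0$. On the other hand, (2) holds for any schedule $\lambda_m\to0$, and gives the rate $O_P(m^{-1/2}+\lambda_m)$. Taking $\lambda_m=O(m^{-1/2})$ therefore estimates the optimal ratio at rate $m^{-1/2}$.

## 4 The population optimization problem

We now verify that when $\eta\ne0$, exactly one maximizer of $J$ has least $R$. This step is unnecessary if the maximizer of $J$ is assumed unique. The maximizers form a non-empty compact set, so $R$ attains a minimum on them. They all have $\eta_k>0$, since some $\eta_u$ is positive.

For uniqueness we use the change of variables $b=\beta/\eta_k$, which underlies the quadratic program of [5, Section 4]. It maps $\{\beta\in\Delta:\eta_k>0\}$ bijectively onto the convex set $B:=\{b\succeq0:b^\top\eta=1\}$, with inverse $b\mapsto b/\|b\|_1$. Moreover,

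$$J(\beta)^{-2}=b^\top Qb,\qquad R(\beta)=\tfrac12J(\beta)^3\|b\|_2^2.\tag{3}$$

The maximizers of $J$ thus correspond to the minimizers of the convex function $b^\top Qb$ on $B$, and these form a convex set. On that set, $R$ is a fixed positive multiple of the strictly convex function $\|b\|_2^2$, so its minimizer is unique.

## 5 An example with ties

It is asserted in [5, Section 4] that $J$ itself has a unique maximizer under the alternative. By (3), this is true when $Q$ is positive definite, but it does not follow from the hypotheses of the theorem.

Let $p$ and $q$ be distinct Bernoulli distributions with parameters in $(0,1)$, and take $d\ge2$ Gaussian kernels with different bandwidths. On $\{0,1\}^4$ we have

$$h_u(v)=c_u\,(x-y)(x'-y'),\qquad c_u:=2-2k_u(0,1)>0.$$

The variable $(x-y)(x'-y')$ has positive mean and positive variance. Hence every $\eta_u$ is positive and $\sigma_k$ is bounded away from zero. Both $\eta_k$ and $\sigma_k$ are proportional to $\beta^\top c$, however, so $J$ is constant and every kernel is optimal.

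Theorem 1 still identifies the limit of the learned weights. By (3), $R(\beta)$ is proportional to $\|\beta\|_2^2/(\beta^\top c)^2$, and the Cauchy–Schwarz inequality gives $\beta^*=c/\|c\|_1$.

## 6 Conclusions

Both parts of the consistency theorem of [5] follow from the expansion (2), whose only probabilistic input is Chebyshev's inequality for finitely many averages. The penalty term in this expansion accounts for the rate $m^{-1/3}$, and determines the limiting kernel when several are optimal.

The bound (1) relies on having finitely many base kernels. For families with a continuous bandwidth or a learned feature map, it would have to be replaced by a uniform convergence result such as that of [8].

## Footnotes

¹ As printed, the estimate in [5, eq. (7)] omits the factor $\frac12$ from the variance identity that precedes it, and so has mean $2Q$. With that normalization our proof applies with $2Q$ in place of $Q$: the limit of the criterion is divided by $\sqrt2$, and $k_*$ is unchanged.

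## References

[1] H. Attouch. Viscosity solutions of minimization problems. *SIAM Journal on Optimization*, 6(3):769–806, 1996.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[3] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[4] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

[5] A. Gretton, B. Sriperumbudur, D. Sejdinovic, H. Strathmann, S. Balakrishnan, M. Pontil, and K. Fukumizu. Optimal kernel choice for large-scale two-sample tests. In *Advances in Neural Information Processing Systems 25*, pages 1205–1213, 2012.

[6] J. M. Kübler, W. Jitkrittum, B. Schölkopf, and K. Muandet. Learning kernel tests without data splitting. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:2006.02286.

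[7] F. Liu, W. Xu, J. Lu, and D. J. Sutherland. Meta two-sample testing: Learning kernels for testing with limited data. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2106.07636.

[8] F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, and D. J. Sutherland. Learning deep kernels for non-parametric two-sample tests. In *ICML*, 2020. arXiv:2002.09116.

[9] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[10] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
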